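\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}{Problem}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Reach Control on Polytopes by Continuous Feedback]
{Reach Control on Polytopes by Continuous Feedback: Obstructions without Equilibria, and Undecidability with Several Exit Facets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask why a reach control problem can require discontinuous feedback. The established explanation is that every continuous feedback satisfying the invariance conditions has an equilibrium. We show that on polytopes this explanation is incomplete. For a double integrator on a polytope in $\RR^8$ with one exit facet, a smooth feedback satisfies the invariance conditions strictly and has no equilibrium, and a piecewise affine feedback solves the problem, but no continuous feedback solves it. All three properties persist under small perturbations of the system. When several exit facets are allowed, we construct from any finite simplicial complex an instance that is solvable by continuous feedback if and only if the complex is contractible. Hence, with the dimension and the exit facets as part of the input, solvability by continuous feedback is undecidable. This holds even for double integrators that are known to admit both a piecewise affine solution and an equilibrium-free continuous feedback satisfying the invariance conditions.
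\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the \emph{reach control problem} (RCP): a feedback must drive every trajectory of an affine system out of a polytope through designated facets \cite{HVS04,HCS06,RB06}. Its theory is organized around equilibria. An affine feedback solves RCP exactly when it satisfies the invariance conditions and has no equilibrium in the polytope \cite{HCS06,RB06}. On a simplex whose possible equilibria form a face, Broucke \cite{B10} proved that when affine feedback fails, every continuous feedback satisfying the invariance conditions has an equilibrium. In the same setting, Broucke and Ganness \cite{BG} encoded the cause of these equilibria in the reach control indices, and removed them by discontinuous piecewise affine feedback. Ornik and Broucke \cite{OB15,OB17} characterized this \emph{topological obstruction} on general simplices as an extension problem for maps into spheres. On polytopes, the flow functions of Helwa and Broucke \cite{HB15} certify that trajectories exit, but one must still decide whether such a function exists.

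Two questions arise from \cite{BG}. If piecewise affine feedback succeeds and continuous feedback fails, is an equilibrium always responsible? And can the failure always be detected by data that, like the reach control indices, are computed from the system and the polytope? We answer the first question negatively for polytopes with one exit facet, and the second negatively for polytopes with several.

Related obstructions to safety rest on a nonzero Euler characteristic and the zeros that it forces \cite{KK,DA}. Homotopy obstructions to stabilizing a prescribed set appear in \cite{K22}. The undecidability and hardness results of \cite{FOP,DP} concern open-loop reachability for linear systems. In our instances open-loop reachability always holds, and only the continuity of the feedback is in question.

\section{Contributions}

There are two main results. Theorem~\ref{thm:one} gives a robust instance with one exit facet in which continuous feedback fails although equilibria can be avoided. Theorem~\ref{thm:many} shows that, with several exit facets, solvability by continuous feedback encodes the contractibility of an arbitrary finite complex. In both results the plant is the double integrator with unconstrained input. The polytopes are not simplices.

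Here is an informal account. Call a state \emph{committed} if no input can keep it in the polytope forever. If all points of the exit facets are committed, then a continuous solution of RCP deforms the polytope into the committed set, which must therefore be contractible. This is a form of the principle of Wa\.zewski and Conley \cite{WAZ,CON}. A count of equilibria sees only the Euler characteristic of this set. We therefore look for committed sets that have Euler characteristic one and are not contractible.

With several exit facets, their pattern of intersection supplies the topology. A single facet is convex, so the topology must come from trajectories that graze it and return later. An unstable planar spiral gives a committed circle in this way, but it also forces an equilibrium. We couple the spiral to a fast oscillator, which confines equilibria to small oscillator amplitudes. One further constraint then cuts the circle at small amplitudes and leaves it intact at a large amplitude. The equilibrium can now be avoided, while the surviving circle still obstructs continuous feedback.

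Section~\ref{sec:problem} states the problem and Section~\ref{sec:nec} gives the necessary condition. Section~\ref{sec:di} provides feedback constructions for the double integrator, with proofs in the Appendix. The main results are proved in Sections~\ref{sec:one} and~\ref{sec:many}, and examples follow in Section~\ref{sec:ex}.

\emph{Notation.} Polytopes are compact and convex. We write $Dg$ for the derivative of $g$, $\chi$ for the Euler characteristic, and $\simeq$ for homotopy equivalence. A smooth map on a polytope is defined on a neighborhood of it.

\section{Problem Statement}\label{sec:problem}

Let $\cP\subset\RR^n$ be a full-dimensional polytope. Some of its facets are \emph{exit facets}, with union $\cE$, and the others are \emph{restricted}. Each restricted facet is given by an affine inequality $s_j(x)\ge0$. The system is
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu+a,\qquad u\in\RR^m.
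\end{equation}
A feedback $u=k(x)$ satisfies the \emph{invariance conditions} if
\begin{equation}\label{eq:inv}
Ds_j\,(Ax+Bk(x)+a)\ge0\qquad\text{whenever }x\in\cP,\ s_j(x)=0.
\end{equation}
It satisfies them \emph{strictly} if these inequalities are strict.

\begin{prob}[RCP]
Find a feedback $u=k(x)$ with the following properties.
\begin{enumerate}
\item[(i)] For each closed-loop trajectory starting in $\cP$ there are $T\ge0$ and $\gamma>0$ such that it lies in $\cP$ on $[0,T]$, in $\cE$ at time $T$, and outside $\cP$ on $(T,T+\gamma)$.
\item[(ii)] $\|Ax+Bk(x)+a\|$ is bounded away from zero on $\cP$.
\item[(iii)] The invariance conditions \eqref{eq:inv} hold.
\end{enumerate}
\end{prob}

A \emph{piecewise affine feedback} is a finite ordered list of polytopes covering $\cP$, each with an affine control law. As with the supervisor of \cite{BG}, the law in force is that of the highest-indexed polytope containing the state.

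\begin{defn}
An instance of RCP has a \emph{hidden obstruction} if
\begin{enumerate}
\item[(H1)] some smooth feedback satisfies the invariance conditions strictly and has no equilibrium in $\cP$;
\item[(H2)] RCP is solvable by piecewise affine feedback;
\item[(H3)] RCP is not solvable by continuous feedback.
\end{enumerate}
\end{defn}

\section{A Necessary Condition}\label{sec:nec}

Call a continuous vector field \emph{transient} on a compact set if none of its trajectories stays in that set for all $t\ge0$. Transience persists under uniformly small perturbations. Otherwise the Arzel\`a--Ascoli theorem would produce a trajectory of the unperturbed field that stays forever.

\begin{thm}\label{thm:nec}
Let $\cE\subset\cN_1\subset\cN_2\subset\cP$, with $\cN_1$ open in $\cP$. Suppose that every trajectory of \eqref{eq:sys} with continuous input that starts in $\cN_1$ remains in $\cN_2$ as long as it remains in $\cP$. If RCP is solvable by continuous feedback, then the inclusion $\cN_1\to\cN_2$ is null-homotopic.
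\end{thm}

\begin{proof}
Interpolate the feedback affinely on a fine triangulation of $\cP$. The resulting feedback $k$ is Lipschitz, satisfies \eqref{eq:inv} by convexity, and has a transient closed loop. The Lipschitz field
\[
\operatorname{dist}(x,\cE)\,(Ax+Bk(x)+a)
\]
lies in the tangent cone of $\cP$ at every point. By Nagumo's theorem it generates a continuous semiflow $\psi_t$ on $\cP$. Its orbits are points of $\cE$ or reparametrized pieces of closed-loop trajectories. The scalar factor is bounded below by a positive number outside $\cN_1$, so transience implies that every orbit meets $\cN_1$. By compactness, all orbits do so by a common time $T$. Thus $\psi_T(\cP)\subset\cN_2$, and $\psi_t(\cN_1)\subset\cN_2$ for all $t$. The inclusion is therefore homotopic to $\psi_T|_{\cN_1}$, which factors through the contractible set $\cP$.
\end{proof}

\section{The Double Integrator}\label{sec:di}

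From now on the system is
\begin{equation}\label{eq:di}
\dot q=y,\qquad \dot y=u,\qquad q,y,u\in\RR^d.
\end{equation}
Let $\cQ\subset\RR^d$ be a full-dimensional polytope with exit facets and with restricted facets $s_j(q)\ge0$. Consider a polytope
\[
\cP=\{(q,y)\mid q\in\cQ,\ c_l(q,y)\ge0\text{ for all }l\},
\]
where the $c_l$ are finitely many affine functions. A smooth vector field $f$ on $\cQ$ is \emph{interior} if $c_l(q,f(q))>0$ for all $l$ and all $q\in\cQ$. A point $q\in\operatorname{int}\cQ$ is a \emph{rest point} if $c_l(q,0)>0$ for all $l$.

We call $\cP$ a \emph{lift} of $\cQ$ if an interior field exists and $Ds_j\,y>0$ at every point of $\cP$ with $s_j(q)=0$. The exit facets of a lift are the preimages of the exit facets of $\cQ$.

\begin{lem}\label{lem:lift}
Let $\cP$ be a lift and $f$ an interior field. For large $\lambda$, the feedback
\begin{equation}\label{eq:back}
u=Df(q)y+\lambda(f(q)-y)
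\end{equation}
satisfies the invariance conditions strictly. Its equilibria are the points $(q,0)$ with $f(q)=0$. If $f$ is transient on $\cQ$, then RCP on $\cP$ is solvable by polynomial feedback.
\end{lem}

\begin{lem}\label{lem:pwa}
Let $\cP$ be a lift. Suppose that some interior field has a trajectory that starts at a rest point and leaves $\cQ$. Then \textup{(H2)} holds for \eqref{eq:di}, and for every system \eqref{eq:sys} sufficiently close to it.
\end{lem}

Lemma~\ref{lem:lift} is an instance of backstepping. The passage from trajectories to a feedback in Lemma~\ref{lem:pwa} is a polyhedral version of the patchy feedback construction \cite{AB99,PRI}.

\section{One Exit Facet}\label{sec:one}

Identify $\RR^4$ with $\CC^2$, write $q=(z,w)$, and let $\mu=1+\ii$. Define
\begin{gather*}
\ell_{\tau,\theta}(q)=\Re\bigl(e^{-\mu\tau}z+e^{-\ii\theta}w\bigr),\qquad
N(z)=\max_{\tau\ge0}\Re(e^{-\mu\tau}z),\\
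\nu(q)=\max_{\tau\ge0,\ \theta\in\RR}\ell_{\tau,\theta}(q)=N(z)+|w|.
\end{gather*}
The function $N$ is convex and positively homogeneous. For $z\ne0$ it is positive, and every maximizing $\tau$ lies in $[0,2\pi)$. Taking $\tau=\pi/2$ gives
\begin{equation}\label{eq:five}
\Im z\le e^{\pi/2}N(z)<5N(z)\qquad(z\ne0).
\end{equation}
The polytope $\cQ$ will approximate the convex body
\[
\cK=\{q\mid \nu(q)\le1,\ |w|\le\tfrac9{10},\ \Im z\le\tfrac12\}.
\]
We use two compact subsets of $\cK$. Let $Z$ be the set where $w=0$ or $\Im z=\frac12$. Let $\Sigma$ be the set where, for some $\tau\in[0,2\pi]$,
\begin{equation}\label{eq:sigma}
\Re(e^{-\mu\tau}z)+|w|=1,\qquad \Re(\mu e^{-\mu\tau}z)=0.
\end{equation}

\begin{lem}\label{lem:geom}
\textup{(a)} If $q\in\cK\setminus\Sigma$, then $\nu(q)<1$ or $N=\Re$ on a neighborhood of $z$.
\textup{(b)} If $(z,0)\in\Sigma$, then $\Im(\mu z)<0$.
\end{lem}

\begin{proof}
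(a) Suppose $\nu(q)=1$, so that $z\neq0$. Since $q\notin\Sigma$, no maximizer of $\tau\mapsto\Re(e^{-\mu\tau}z)$ is a critical point. Hence the only maximizer is $\tau=0$, and the derivative there is negative. This remains true for nearby $z$.

(b) By \eqref{eq:sigma}, $z=\mu e^{\mu\tau}$. The function $\Im(\mu e^{\mu t})$ equals $1$ at $t=0$ and has derivative $2e^t\cos t$. Since $\Im z\le\frac12$, we get $\tau>\pi/2$. If $\tau\ge3\pi/2$, then $N(z)\ge\Re(\mu e^{3\pi\mu/2})=e^{3\pi/2}>1$, which is impossible. Thus $\Im(\mu z)=2e^\tau\cos\tau<0$.
\end{proof}

Next we correct the spiral $\dot z=\mu z$ in two ways. One correction trades amplitude of $z$ for amplitude of $w$. The other lowers $\Im z$ directly.

\begin{lem}\label{lem:v}
There are a constant $C>0$ and smooth compactly supported functions $\beta,\gamma\ge0$ on $\CC^2$, with $\operatorname{supp}\beta\subset\{0<|w|<\frac9{10}\}$ and $\operatorname{supp}\gamma\cap\Sigma=\emptyset$, such that
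\[
v(q)=(v_1(q),v_2(q)):=\beta(q)\bigl((0,w/|w|)-q\bigr)-\gamma(q)(\ii,0)
\]
satisfies
\begin{equation}\label{eq:v}
\Im(\mu z+v_1(q))<0\ \text{ on }Z,\qquad
\nu\bigl(q-v(q)/C\bigr)\le1\ \text{ on }\cK.
\end{equation}
\end{lem}

\begin{proof}
Consider the compact set $Z_1=\{q\in Z\cap\Sigma\mid\Im(\mu z)\ge0\}$. There $w\ne0$ by Lemma~\ref{lem:geom}(b), so $\Im z=\frac12$. By \eqref{eq:five}, $N(z)>\frac1{10}$, and hence $|w|<\frac9{10}$. Choose $\beta$ with support in $\{0<|w|<\frac9{10},\ \Im z>0\}$ and large on $Z_1$. Then $\Im(\mu z)-\beta\Im z<0$ on $Z\cap\Sigma$.

The subset $Z_2\subset Z$ where this inequality fails is compact and disjoint from $\Sigma$. By Lemma~\ref{lem:geom}(a), it lies in the open set of points outside $\Sigma$ at which $\nu<1$ or $N=\Re$ locally. Choose $\gamma$ with support in this open set and large on $Z_2$. This gives the first inequality of \eqref{eq:v}.

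For all sufficiently small $t\ge0$ we have
\[
\nu\bigl((1+t)q-t(0,w/|w|)\bigr)=(1+t)\nu(q)-t\le1
\quad\text{on }\cK\cap\operatorname{supp}\beta,
\]
and, by compactness, $\nu(q+t(\ii,0))\le1$ on $\cK\cap\operatorname{supp}\gamma$. The point $q-v(q)/C$ is the midpoint of these two arguments of $\nu$, taken with $t=2\beta(q)/C$ and $t=2\gamma(q)/C$ respectively. For large $C$, convexity gives the second inequality.
\end{proof}

Fix $v$ and $C$. Choose $t_1>0$ and then $\eta>0$ so that
\begin{equation}\label{eq:eta}
e^{t_1}/20>\max\{|z|\mid N(z)\le3\},\qquad 4\eta e^{Ct_1}<1/20.
\end{equation}
For $\omega>0$ put
\[
A_\omega q=(\mu z,\ii\omega w),\qquad
R_\omega(q,y)=q-(y-A_\omega q)/C.
\]
The following estimate commits the states near $\{\nu=1\}$. Its constants do not depend on $\omega$.

\begin{lem}\label{lem:commit}
Let $q:[0,T]\to\CC^2$ be a $C^1$ curve with $\nu(q(0))>1-2\eta$. Suppose that on $[0,T]$
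\[
\nu(q)\le3,\qquad |w|\le\tfrac9{10}+2\eta,\qquad
\nu(R_\omega(q,\dot q))\le1+2\eta.
\]
Then $T<t_1$, and $z(t)\ne0$ on $[0,T]$.
\end{lem}

\begin{proof}
Choose $\tau\ge0$ and $\theta$ with $\ell_{\tau,\theta}(q(0))=\nu(q(0))$. Set $m(t)=\ell_{\tau+t,\theta+\omega t}(q(t))$. Then
\[
\dot m=\ell_{\tau+t,\theta+\omega t}(\dot q-A_\omega q)
\ge C\bigl(m-\nu(R_\omega(q,\dot q))\bigr)\ge C(m-1-2\eta).
\]
Hence $m(t)\ge1+2\eta-4\eta e^{Ct}$. On the other hand, $m(t)\le e^{-t}|z(t)|+\frac9{10}+2\eta$. Therefore $|z(t)|\ge e^t/20$ for $t\le\min(T,t_1)$. Since $N(z)\le3$, \eqref{eq:eta} forces $T<t_1$.
\end{proof}

We now enlarge $\cK$ slightly, so that the corrected flow can leave through only one facet.

\begin{lem}\label{lem:Q}
There are $\omega>0$, a polytope $\cQ\supset\cK$ with the single exit facet $\cQ\cap\{\ell_{0,0}=1\}$, and a smooth field $f=(f_1,f_2)$ such that:
\begin{enumerate}
\item[(a)] $f$ points strictly inward on every restricted facet of $\cQ$;
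\item[(b)] $f$ has no zero in $\cQ$, and on $\cQ\cap\{w=0\}$ we have $\Im f_1<0$ and $f_2=0$;
\item[(c)] on $\cQ$ we have $\nu(q)<2$, $|w|<\frac9{10}+\eta$, and $\nu(R_\omega(q,f(q)))<1+\eta/2$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\delta>0$, let $\cK_\delta$ be defined by $\ell_{0,0}\le1$ and the following inequalities, for all $\tau,\theta\in[0,2\pi]$:
\begin{align}
\ell_{0,\theta}(q)&\le1+\delta(1+\theta),\label{eq:c1}\\
\ell_{\tau,\theta}(q)&\le1+\delta(8+\tau),\label{eq:c2}\\
\Re(e^{-\ii\theta}w)&\le\tfrac9{10},\qquad \Im z\le\tfrac12.\label{eq:c3}
\end{align}
These compact convex sets decrease to $\cK$ as $\delta\downarrow0$. Put
\[
f(q)=A_\omega q+v(q)-(0,\delta w).
\]
We choose $\delta$ small, independently of $\omega$, and then $\omega$ large. We claim that at every point of $\cK_\delta$, the left side of each active inequality \eqref{eq:c1}--\eqref{eq:c3} has negative derivative along $f$.

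For the first inequality of \eqref{eq:c3}, we have $e^{-\ii\theta}w=\frac9{10}$ and $\beta=0$, so the derivative is $-\frac9{10}\delta$. For the second, the claim follows from \eqref{eq:v} and compactness when $\delta$ is small.

Suppose \eqref{eq:c2} is active. Then $\theta$ maximizes its left side, so $e^{-\ii\theta}w=|w|$. By \eqref{eq:c1} and \eqref{eq:c3},
\[
\max(\Re z,0)+|w|\le1+\delta(1+2\pi)<1+8\delta.
\]
Thus $\tau\notin\{0,2\pi\}$, and differentiating in $\tau$ gives $\Re(\mu e^{-\mu\tau}z)=-\delta$. As $\delta\to0$, such points accumulate only on $\Sigma$. For small $\delta$ they therefore satisfy $\gamma(q)=0$, and
\[
\ell_{\tau,\theta}(f(q))=-\delta+\beta(q)\bigl(1-\ell_{\tau,\theta}(q)\bigr)-\delta|w|<0.
\]

Neither $f_1$ nor $R_\omega(q,f(q))$ depends on $\omega$. By \eqref{eq:v}, we may fix $\delta$ so small that, in addition, the inequalities of (c) hold on $\cK_\delta$, and $\Im f_1<0$ on $\cK_\delta\cap\{|w|\le r_0\}$ for some $r_0>0$.

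Suppose finally that \eqref{eq:c1} is active. Since $\ell_{0,0}\le1$, we have $\theta\notin\{0,2\pi\}$. Differentiating in $\theta$ gives $\Re(\ii e^{-\ii\theta}w)=-\delta$. Hence $\ell_{0,\theta}(f(q))=-\omega\delta+O(1)$ uniformly as $\omega\to\infty$, which proves the claim for large $\omega$. For large $\omega$ we also have $f_2\ne0$ on $\cK_\delta\cap\{|w|\ge r_0\}$. So $f$ has no zero in $\cK_\delta$. Clearly $f_2=0$ when $w=0$.

It remains to keep only finitely many inequalities. Take a dense sequence of parameters in each family. Let $\cQ_h$ be defined by $\ell_{0,0}\le1$, $\Im z\le\frac12$, and the first $h$ inequalities of each family. These closed convex sets decrease to the compact set $\cK_\delta$, so they eventually lie in any given neighborhood of it. Thus for large $h$ they are polytopes satisfying (b) and (c). If (a) failed for infinitely many $h$, a convergent subsequence of points and parameters would contradict the claim. Lastly, the point $(1,0)$ satisfies $\ell_{0,0}=1$ and satisfies all other inequalities strictly. So $\ell_{0,0}=1$ defines a facet, and we take $\cQ=\cQ_h$ for large $h$.
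\end{proof}

\begin{thm}\label{thm:one}
There is a polytope $\cP\subset\RR^8$ with one exit facet on which the double integrator \eqref{eq:di}, with $d=4$, has a hidden obstruction. On the same polytope, so does every system \eqref{eq:sys} whose data $(A,B,a)$ are sufficiently close to those of \eqref{eq:di}.
\end{thm}

\begin{proof}
Take $\omega$, $\cQ$ and $f$ from Lemma~\ref{lem:Q}, and a polytope $\cU$ with
\[
\{\nu\le1+\eta/2\}\subset\cU\subset\{\nu\le1+\eta\}.
\]
By Lemma~\ref{lem:Q}(a), there are $\kappa,\eps>0$ such that $Ds_j\,f+\kappa s_j>\eps$ on $\cQ$ and $\kappa s_j(0)>\eps$ for each restricted facet. Define
\[
\cP=\{(q,y)\mid q\in\cQ,\ R_\omega(q,y)\in\cU,\
Ds_j\,y+\kappa s_j(q)\ge\eps\text{ for all }j\}.
\]
This is a lift of $\cQ$, the field $f$ is interior, and $0$ is a rest point.

Since $f$ has no zero, Lemma~\ref{lem:lift} gives (H1), which persists under small perturbations by compactness. By Lemma~\ref{lem:Q}(b), the trajectory of $f$ from $0$ keeps $w=0$, and $\Im z$ decreases at a rate bounded away from zero until it leaves $\cQ$. Lemma~\ref{lem:pwa} gives (H2), also for nearby systems.

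We prove (H3) directly for a nearby system. Split its input matrix into blocks $B_1\approx0$ and $B_2\approx I$, and put
\[
q'=(z',w')=q-B_1B_2^{-1}y.
\]
Then $\dot q'$ does not depend on $u$. The pair $(q',\dot q')$ is an affine function of the state, uniformly close to $(q,y)$ on $\cP$. Let
\[
\cN_1=\{(q,y)\in\cP\mid\nu(q)>1-\eta\},\qquad
\cN_2=\{(q,y)\in\cP\mid z'\ne0\}.
\]
The set $\cN_1$ is open in $\cP$, and it contains the exit facet because $\nu\ge\ell_{0,0}$. Consider a trajectory in $\cP$ starting in $\cN_1$. If the perturbation is small, Lemma~\ref{lem:Q}(c) and the choice of $\cU$ show that $q'(t)$ satisfies the hypotheses of Lemma~\ref{lem:commit}. Hence the trajectory stays in $\cN_2$, and Theorem~\ref{thm:nec} applies.

By \eqref{eq:five}, the closed curve $\{(z,\frac9{10})\mid N(z)=\frac1{10}\}$ lies in $\cK$, and $\nu=1$ on it. Its image under $q\mapsto(q,f(q))$ is a loop in $\cN_1$. Along this loop $z$ winds once around the origin, and so does $z'$ for a small perturbation. The loop is therefore not contractible in $\cN_2$. Theorem~\ref{thm:nec} gives (H3).
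\end{proof}

\section{Several Exit Facets}\label{sec:many}

Let $L$ be a finite simplicial complex with vertex set $\{1,\dots,p\}$, where $p\ge1$. Set $d=p+5$, $\alpha=1/(4d)$, and, in this section, $C=16d^2$. Let $\cQ_L$ be the set of $q\in[0,2]^p\times[1,2]^5$ such that
\[
\sum_{i\in\sigma}q_i\ge1
\quad\text{for every nonempty }\sigma\subset\{1,\dots,p\}\text{ with }\sigma\notin L.
\]
The exit facets are $q_i=0$, $i\le p$. Let $s_j$ range over the remaining defining functions, namely $2-q_i$ for all $i$, $q_i-1$ for $i>p$, and the functions $\sum_{i\in\sigma}q_i-1$. Some of these may be redundant. Define
\begin{multline}\label{eq:PL}
\cP_L=\bigl\{(q,y)\bigm| q\in\cQ_L,\ \ -2\le y_i\le Cq_i-\tfrac12\text{ for all }i,\\
Ds_j\,y+Cs_j(q)\ge\tfrac12\text{ for all }j\bigr\}.
\end{multline}

Choose a smooth $\varphi:\RR\to[-1,d]$ that equals $-1$ on $(-\infty,\alpha/2]\cup[\frac74,\infty)$, equals $d$ on $[2\alpha,\frac54]$, and has only two zeros, both simple, at $\alpha$ and $\frac32$. Put $f_0(q)=(\varphi(q_1),\dots,\varphi(q_d))$. On $\cQ_L$,
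\begin{equation}\label{eq:in}
Ds_j\,f_0\ge-d,\qquad\text{and}\qquad Ds_j\,f_0\ge1\ \text{ where }s_j\le\tfrac14.
\end{equation}
Indeed, if $\sum_{i\in\sigma}q_i\in[1,\frac54]$, then one term lies in $[1/d,\frac54]$, so $\sum_{i\in\sigma}\varphi(q_i)\ge d-(d-1)$. The other cases are immediate. Also $\varphi(r)<Cr-\frac12$ for $r\ge0$, since $C\alpha/2=2d$. Hence $f_0$ is interior and $\cP_L$ is a lift of $\cQ_L$. Every point of the convex body
\[
\cM=\{q\mid q_i\ge\alpha/4\text{ for }i\le p,\ \ s_j(q)\ge\tfrac18\text{ for all }j\}
\]
is a rest point.

\begin{lem}\label{lem:slow}
A smooth field that equals $f_0$ outside a compact subset of $\operatorname{int}\cM$ becomes interior after multiplication by a suitable positive smooth function.
\end{lem}

\begin{proof}
Take a factor with values in $(0,1]$ that equals $1$ outside $\cM$ and is very small on the compact subset. At points of $\cM$, the inequalities on $y$ hold strictly for all small $y$ and on the whole segment from $0$ to $f_0(q)$.
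\end{proof}

\begin{lem}\label{lem:nerve}
The set $\cN=\{q\in\cQ_L\mid\min_{i\le p}q_i<1/(2C)\}$ and its preimage $\widehat\cN$ in $\cP_L$ are both homotopy equivalent to $L$.
\end{lem}

\begin{proof}
Each is covered by the convex, relatively open sets $\{q_i<1/(2C)\}$, $i\le p$. If $\sigma\notin L$, the sets indexed by $\sigma$ have empty intersection, because $p/(2C)<1$. If $\sigma\in L$, they all contain the point with $q_i=0$ on $\sigma$ and $q_i=\frac32$ elsewhere, taken with $y=f_0(q)$ in the case of $\widehat\cN$. The nerve of the cover is thus $L$. Apply the nerve theorem \cite[Corollary 4G.3]{HAT}.
\end{proof}

We use the relative form of Smale's $h$-cobordism theorem \cite{SM,MIL}. Let $W$ be a compact, smooth, simply connected cobordism of dimension at least six between two manifolds with boundary, and suppose that both inclusions are homotopy equivalences. Then a product structure on a collar of the side boundary of $W$ extends, after the collar is shrunk, to a product structure on $W$.

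\begin{lem}\label{lem:hcob}
If $L$ is contractible, then some interior field is transient on $\cQ_L$.
\end{lem}

\begin{proof}
Let $b$ be a smooth convex function that vanishes on $(-\infty,0]$ and has $b'>0$ on $(0,\infty)$. Define the convex functions
\[
\rho(q)=\sum_{i\le p}b\bigl(\tfrac34\alpha-q_i\bigr),\qquad
g(q)=\sum_jb\bigl(\tfrac14-s_j(q)\bigr).
\]
Both vanish near $c=(\frac32,\dots,\frac32)$. Fix $0<\eps<\min\{b(\alpha/2),b(\frac18)\}$. By the choice of $\varphi$ and by \eqref{eq:in}, the field $f=f_0$ satisfies, on $\cQ_L$,
\begin{equation}\label{eq:sign}
D\rho\,f>0\ \text{ where }\rho\ge\eps,\qquad Dg\,f<0\ \text{ where }g\ge\eps.
\end{equation}
The convex body $W=\{\rho\le\eps,\ g\le\eps\}$ lies in $\operatorname{int}\cM$. Its boundary is the union of
\[
W_{\rm out}=W\cap\{\rho=\eps\},\qquad W_{\rm in}=W\cap\{g=\eps\}.
\]
These meet transversally. Indeed, \eqref{eq:sign} prevents $D\rho$ and $Dg$ from being positively proportional. They are not negatively proportional because both are negative on $c-q$.

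\emph{Step 1: $W_{\rm out}$ is contractible.} Radial motion toward $c$ is a deformation retraction of $Y=\{q\in\cQ_L\mid\rho\ge\eps,\ g\le\eps\}$ onto $W_{\rm out}$. Consider
\[
\dot q_i=\varphi(q_i)\min(1,4q_i/\alpha),\qquad i=1,\dots,d.
\]
This field still satisfies \eqref{eq:in}, and it generates a semiflow on $\cQ_L$. Along it, $\rho$ is nondecreasing, while $g$ is nonincreasing and vanishes after time $\frac14$. Coordinates in $[0,\frac34\alpha]$ decrease to zero uniformly. Also $\rho>\eps$ on $\cN$. Hence $Y$ and $\cN$ are forward invariant, and both are carried into $Y\cap\cN$ in bounded time. It follows that
\[
W_{\rm out}\simeq Y\simeq Y\cap\cN\simeq\cN\simeq L.
\]

\emph{Step 2: $W_{\rm in}$ is contractible.} By Alexander duality in the sphere $\partial W$, it has the homology of a point. It is a radial deformation retract of $X=\{q\in\RR^d\mid\rho\le\eps,\ g\ge\eps\}$. Write $q=(q',q'')\in\RR^p\times\RR^5$. Then $\rho$ depends only on $q'$, and $g=g_1(q')+g_2(q'')$, where $g_1\ge0$ and $g_2$ is convex, vanishes near $c''$, and tends to infinity. Any loop in $X$ can be perturbed to avoid $q''=c''$ without changing $\rho$ or $g$. Pushing $q''$ radially away from $c''$ then moves it, within $X$, into the product of the convex set $\{q'\mid\rho\le\eps\}$ with the exterior of a large ball in $\RR^5$. This product lies in $X$ and is simply connected. So $W_{\rm in}$ is simply connected, and hence contractible.

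\emph{Step 3: construction of the field.} Near the corner $W_{\rm in}\cap W_{\rm out}$, the trajectories of $f_0$ cross $W$ from $W_{\rm in}$ to $W_{\rm out}$. By transversality, the crossing time is a smooth function on $W_{\rm in}$ near the corner, and it vanishes on the corner with nonzero derivative. Remove from $W$ the trajectory segments whose crossing time is less than a small constant. This removes a collar of the corner. What remains is a contractible cobordism of dimension $d\ge6$ with contractible ends. The trajectories of $f_0$ give a product structure near its side, and the $h$-cobordism theorem extends it.

We obtain a smooth field $f_*$ on $W$ that equals $f_0$ near the corner, is transient on $W$, and satisfies $Dg\,f_*<0$ on $W_{\rm in}$ and $D\rho\,f_*>0$ on $W_{\rm out}$. A smooth extension of $f_*$ satisfies \eqref{eq:sign} on a small neighborhood of $W$ in $\operatorname{int}\cM$. Interpolate between $f_*$ and $f_0$ with a cutoff that equals $1$ on $W$ and has compact support in this neighborhood. The resulting field $f$ satisfies \eqref{eq:sign} on $\cQ_L$.

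By \eqref{eq:sign} and compactness, a trajectory of $f$ that stays in $\cQ_L$ forever never meets $\{\rho\ge\eps\}$, and eventually remains in $\{g\le\eps\}$. It therefore remains in $W$, which is impossible. So $f$ is transient, and Lemma~\ref{lem:slow} completes the proof.
\end{proof}

\begin{thm}\label{thm:many}
Let $L$ be a nonempty finite simplicial complex. Consider the double integrator on $\cP_L$, which has one exit facet for each vertex of $L$.
\begin{enumerate}
\item[(a)] RCP is solvable by piecewise affine feedback.
\item[(b)] Property \textup{(H1)} holds if and only if $\chi(L)=1$.
\item[(c)] RCP is solvable by continuous feedback if and only if $L$ is contractible. In that case a polynomial feedback solves it.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The trajectory of $f_0$ from the rest point $(\alpha/2,\frac32,\dots,\frac32)$ leaves $\cQ_L$. Apply Lemma~\ref{lem:pwa}.

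(b) The zeros of $f_0$ in $\cQ_L$ have $q_i=\alpha$ on a set $\sigma$ and $q_i=\frac32$ elsewhere, where $\sigma$ is empty or a simplex of $L$. They lie in $\operatorname{int}\cM$ and have index $(-1)^{d-|\sigma|}$. The indices sum to $(-1)^d(1-\chi(L))$.

If $\chi(L)=1$, then $f_0/\|f_0\|$ has degree zero on the sphere $\partial\cM$, and so it is null-homotopic by Hopf's theorem. Thus $f_0$ can be changed on a compact subset of $\operatorname{int}\cM$ to a smooth field without zeros. Lemmas~\ref{lem:slow} and~\ref{lem:lift} give (H1).

Conversely, the continuous feedbacks that satisfy the invariance conditions strictly form a convex set. None of them has an equilibrium on $\partial\cP_L$, since $y_i\le-\frac12$ on the exit facet $q_i=0$. Their closed-loop fields therefore all have the same degree. For \eqref{eq:back} with $f=f_0$, the Jacobian determinant at an equilibrium is $(-\lambda)^d\det Df_0$. So the common degree is $1-\chi(L)$, and (H1) forces it to vanish.

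(c) If $L$ is contractible, apply Lemmas~\ref{lem:hcob} and~\ref{lem:lift}. For the converse, note that $\dot q_i\le Cq_i-\frac12<0$ in $\cP_L$ whenever $q_i<1/(2C)$. Thus Theorem~\ref{thm:nec} applies with $\cN_1=\cN_2=\widehat\cN$. If a continuous feedback solves RCP, then $\widehat\cN$ is contractible, and by Lemma~\ref{lem:nerve} so is $L$.
\end{proof}

\begin{cor}\label{cor:und}
No algorithm decides, given $d$, a rational polytope in $\RR^{2d}$, and a set of exit facets, whether RCP for the double integrator is solvable by continuous feedback. This remains true for instances promised to satisfy \textup{(H1)} and \textup{(H2)}. Moreover, the unsolvable instances are not recursively enumerable.
\end{cor}

\begin{proof}
By a theorem of Novikov, no algorithm decides whether a finite simplicial complex is contractible; see \cite[Appendix]{TAN}. The condition $\chi(L)=1$ is computable and necessary for contractibility, so the problem remains undecidable under this condition. The polytope \eqref{eq:PL} is rational and computable from $L$. Theorem~\ref{thm:many} now gives the first two claims.

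The contractible complexes are recursively enumerable, because homology is computable and triviality of a finitely presented group is semidecidable. Hence the noncontractible complexes are not, which gives the last claim.
\end{proof}

Thus, with several exit facets, no system of finite, mechanically checkable certificates can account for every failure of continuous feedback.

\section{Examples}\label{sec:ex}

\subsection{Example 1}
Let $L$ consist of the boundary of the triangle $\{1,2,3\}$ and the isolated vertex $4$. The polytope $\cQ_L$ is cut from the box by
\[
q_1+q_2+q_3\ge1,\qquad q_i+q_4\ge1\quad(i=1,2,3).
\]
Here $\chi(L)=1$ and $L$ is disconnected. By Theorem~\ref{thm:many}, the double integrator on $\cP_L$ has a hidden obstruction.

\subsection{Example 2}
Let $L$ be a triangulated Poincar\'e homology sphere with one open tetrahedron removed. It has the homology of a point, and its fundamental group has order $120$. The instance on $\cP_L$ has a hidden obstruction, although the homology of the committed set $\widehat\cN$ is the same as in a solvable instance.

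\section{Conclusion}

On polytopes, discontinuous feedback can be necessary even when equilibria can be avoided. This occurs robustly, for a controllable system and a single exit facet. With several exit facets and unbounded dimension, no algorithm determines whether a discontinuity is needed. Our undecidability proof uses an unbounded number of exit facets, and we have not settled decidability for polytopes with one exit facet.

\section*{Appendix}

Both proofs use the following observation. Suppose that a trajectory starts in $\cP$ and eventually leaves it, and let $T$ be the infimum of the times at which it is outside. If the trajectory is analytic on some interval $[T,T']$, then each affine function defining $\cP$ has constant sign along it just after $T$. It is therefore outside $\cP$ on an interval $(T,T+\gamma)$. If the invariance conditions hold strictly at time $T$, then the violated inequality belongs to an exit facet. So the trajectory satisfies condition (i) of RCP.

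\begin{proof}[Proof of Lemma~\ref{lem:lift}]
On a facet $s_j(q)=0$, strictness is part of the definition of a lift. Where $c_l=0$, we have
\[
\dot c_l=D_qc_l\,y+D_yc_l\,Df(q)y+\lambda\,c_l(q,f(q)),
\]
which is positive for large $\lambda$, uniformly on $\cP$. The description of the equilibria is immediate.

The error $e=y-f(q)$ satisfies $\dot e=-\lambda e$. A trajectory staying in $\cP$ forever would have a nonempty invariant limit set in $\{e=0\}$, and this would give a trajectory of $f$ staying in $\cQ$ forever. So if $f$ is transient, the closed loop is transient. A close polynomial approximation of \eqref{eq:back} preserves transience and strict invariance. It has no equilibrium in $\cP$, and its trajectories are analytic. Hence it solves RCP.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pwa}]
\emph{Step 1: reference trajectories.} Let $f$ be the given field and $\bar q$ the given rest point. Under \eqref{eq:back}, the trajectory from $(\bar q,0)$ satisfies $\dot q=f(q)-e^{-\lambda t}f(\bar q)$. By Gronwall's inequality, it leaves $\cP$ when $\lambda$ is large. Fix such a $\lambda$ for which the invariance conditions also hold strictly.

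Suppose the closed-loop trajectory $(q(t),y(t))$ from some initial state stays in $\cP$ forever. The affine function defining a restricted facet has positive derivative wherever it is small. So for $t\ge1$ the trajectory keeps a positive distance from these facets. Let $\vartheta(t)$ be smooth, equal to $1$ for $t\le2$, and decreasing slowly to $0$ in finite time. Put $\tilde q=\bar q+\vartheta\,(q-\bar q)$. Then
\[
(\tilde q,\dot{\tilde q})=\vartheta\,(q,y)+(1-\vartheta)(\bar q,0)+\bigl(0,\dot\vartheta\,(q-\bar q)\bigr).
\]
The exit inequalities involve only $q$, so they hold by convexity. If $|\dot\vartheta|$ is small, the restricted inequalities hold strictly for $t\ge1$. Thus the input $\ddot{\tilde q}$ steers the state to $(\bar q,0)$ within $\cP$. From there we apply \eqref{eq:back} again.

Every point of $\cP$ therefore starts a reference trajectory on some interval $[0,T]$, with piecewise continuous input $u(t)$, that ends outside $\cP$ and points strictly inward whenever it lies on a restricted facet.

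\emph{Step 2: a chain of cells.} Use the maximum norm, and fix a reference trajectory and $\eps>0$. Take a partition $0=\tau_0<\dots<\tau_J=T$ containing the discontinuities of $u$, and let $u_l=u(\tau_l^+)$. Let $\bar x(t)$ and $r(t)$ be the piecewise linear interpolants of the reference trajectory and of $\eps e^{(2\|A\|+2)t}$. For a fine partition, on each $[\tau_l,\tau_{l+1}]$,
\[
\|\dot{\bar x}-(A\bar x+Bu_l+a)\|<\eps/2,\qquad \dot r\ge\|A\|r+\eps.
\]
Let $G(t)$ be the cube of radius $r(t)$ centered at $\bar x(t)$. The union $\Omega_l$ of these cubes over $[\tau_l,\tau_{l+1}]$ is the convex hull of the two end cubes, so it is a polytope. Assign to it the constant law $u_l$.

Suppose a solution with input $u_l$ has $x(t)\in G(t)$ at some $t\in[\tau_l,\tau_{l+1}]$. Then its depth $r-\|x-\bar x\|$ grows at rate at least $\eps/2$ until time $\tau_{l+1}$. So it stays in $\Omega_l$ until it reaches $G(\tau_{l+1})$. If it starts outside $G(\tau_{l+1})$, it moves a distance at least $\eps(\tau_{l+1}-t)/2$. Since $\ddot x=A\dot x$, its initial speed is then at least $\frac\eps2e^{-\|A\|T}$.

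By compactness, if $\eps$ and the mesh are small, then $G(T)$ is disjoint from $\cP$, and each $u_l$ satisfies the invariance conditions strictly on $\Omega_l\cap\cP$.

\emph{Step 3: the feedback.} Finitely many of the initial cubes $G(0)$ cover $\cP$. List their chains one after another, each in its own order, and use the highest-indexed cell containing the state. Condition (iii) holds strictly.

If $\Omega_l$ is in force at $x\in\cP$, then $x\notin G(\tau_{l+1})$, because that cube lies in the next cell or outside $\cP$. The speed bound gives condition (ii). The trajectory remains in $\Omega_l$ until it meets a higher cell or leaves $\cP$, and one of these events occurs in finite time. Hence it leaves $\cP$ after finitely many switches. It is piecewise analytic, so condition (i) holds.

For a sufficiently close system, the same cells and laws satisfy the invariance conditions strictly, and the depths grow at rate at least $\eps/4$. The same argument therefore applies.
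\end{proof}

\end{document}
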